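# The Half-Life of Belief Errors in Compound Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyen and Koller showed that, for independent subprocesses of mixing rate $\gamma$, one transition reduces the relative entropy error of a factored belief state by a factor $1-\gamma$, and that evidence never increases the expected error. We ask how much of this contraction survives over many steps of exact monitoring, once evidence has correlated the belief state. We study their own example, $N$ independently flipping binary variables, observed by a sensor that has $m$ responses and may adapt to its earlier responses. For fixed $\gamma$, as $m\to\infty$, we construct such sensors, with $N$ polynomial in $m$, under which the error of a factored prior takes $m^{\theta-o(1)}$ steps to halve. Here
$$\theta=\frac{(1-\gamma)^2}{\gamma^2(2-\gamma)^2}.$$
The exponent is exact: every error halves within $O(\gamma^{-2}\ln N)+m^{\theta+o(1)}$ steps. For small $\gamma$ and enough variables, one adaptive yes/no observation per step already delays contraction for $e^{\Omega(1/\gamma^2)}$ steps. For fixed, non-adaptive sensors we prove the weaker lower bound $m^{\Omega(1/\gamma)}$, for small $\gamma$ and $m\ge\gamma^{-2}$.

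## 1 Introduction

An agent that monitors a stochastic system rarely starts from the right belief state. Its prior may be a guess, or it may have discarded old evidence, or it may have simplified its beliefs to save time. All of these practices rest on the hope that the resulting error will fade.

Boyen and Koller [1] gave this hope a quantitative basis. They proved that a stochastic transition contracts relative entropy at a rate given by the *mixing rate* of the process. For a process with $N$ components, this rate is typically exponentially small in $N$. Their Theorem 4 removes the difficulty: if the components are independent, each has mixing rate $\gamma$, and the erroneous belief state is a product distribution, then one transition contracts the error by $1-\gamma$, whatever the value of $N$.

Evidence plays a small part in that analysis, since conditioning cannot increase the expected error. In their experiments it was helpful, and they list a better account of its effect among their priorities. It is therefore tempting to think that an exact monitor, started from a wrong factored prior, will correct itself in about $1/\gamma$ steps. Without evidence, it does. With evidence, the belief state stops being a product, and unless we project it again, at the price of a new error, Theorem 4 no longer applies. We are left with a guarantee that is exponential in $N$.

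In this paper we find where the truth lies, for the process that Boyen and Koller use as their example: $N$ binary variables that flip independently. The answer is governed by the number $m$ of possible responses. We allow the sensor to choose what to measure in the light of its earlier responses, as in active sensing; the step-by-step analysis of [1] covers such sensors without change. The sensor never influences the process.

Our main result is a construction. The monitor's prior is uniform, and the true prior differs from it only in fixing one variable. That variable is randomized within about $1/\gamma$ steps. Nevertheless, when $\gamma$ is small and $N$ is large enough, a yes/no sensor can keep more than half of the error alive for $e^{\Omega(1/\gamma^2)}$ steps. For fixed $\gamma$ and large $m$, the delay is $m^{\theta-o(1)}$, with $\theta$ as in the abstract. For example, $\gamma=0.1$ gives $\theta\approx22$.

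We then show that no sensor and no pair of priors can do worse, apart from an additive term logarithmic in $N$. Thus, contraction essentially independent of $N$ does extend to exact monitoring, and we determine the exponent of its rate. Finally, we show that a delay polynomial in $m$ also occurs with a fixed observation model, when $\gamma$ is small. In that case we do not determine the exponent.

## 2 Basic framework

The state at time $t$ is $X_t\in\{-1,1\}^N$. The transition model $T$ flips each variable independently with probability $\gamma/2$, where $0<\gamma<1$. Each variable then has mixing rate $\gamma$ in the sense of [1]. We write $\pi$ for the uniform distribution, and for $m\ge2$ we set
$$\rho=1-\gamma,\qquad \omega=1-\rho^2,\qquad \theta=\rho^2/\omega^2,\qquad b=\ln m .$$
Note that $\gamma\le\omega\le2\gamma$. In statements of results, $c$, $C$ and $\gamma_0$ denote positive absolute constants.

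**Definition 1** A *sensor with $m$ responses* is a family of distributions $O_t[\,\cdot\mid x,y_{<t}]$ over a set of size $m$. At each time $t\ge0$, the response $Y_t$ is drawn from $O_t[\,\cdot\mid X_t,Y_{<t}]$. The sensor is *fixed* if these distributions depend on $x$ alone. □

The sensor is known to the monitor. Let $P^\varphi$ and $E^\varphi$ denote probability and expectation when $X_0\sim\varphi$. The *prior belief state* $\varphi_t$ is the law of $X_t$ given $Y_{<t}$ under $P^\varphi$, and the *posterior belief state* $\bar\varphi_t$ is its law given $Y_{\le t}$. Thus $\varphi_0=\varphi$ and $\varphi_{t+1}=\bar\varphi_tT$.

Suppose that the true initial distribution is $\varphi$, while the monitor starts from $\psi$ and updates exactly. We always assume that $\psi$ is positive wherever $\varphi$ is. The expected error is
$$\Delta_t=E^\varphi D[\varphi_t\|\psi_t],$$
where $D$ is relative entropy. Let $\ell_t$ be the $P^\varphi$-expected relative entropy between the two predictions of $Y_t$ given $Y_{<t}$. The chain rule and the data processing inequality give the following.

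**Fact 1** *For every $t$, we have $0\le\ell_t\le\Delta_t-\Delta_{t+1}$ and*
$$\Delta_t=D\big[P^\varphi(X_t,Y_{<t})\,\|\,P^\psi(X_t,Y_{<t})\big]-D\big[P^\varphi(Y_{<t})\,\|\,P^\psi(Y_{<t})\big].$$

The expected error of the posterior belief states lies between $\Delta_{t+1}$ and $\Delta_t$, so it needs no separate treatment.

**Definition 2** The *half-life* $\tau(N,m,\gamma)$ is the least $t$ such that $\Delta_t\le\Delta_0/2$ for every sensor with $m$ responses and all $\varphi,\psi$. □

A sensor restarted after any history is again a sensor, so $\Delta_{k\tau}\le2^{-k}\Delta_0$. The half-life is nondecreasing in $N$, since we can add uniform variables that the sensor ignores.

## 3 Slow contraction

An error can disappear in two ways. The process can forget the fact about which the monitor is wrong, or the evidence can reveal that fact. To make an error last, we must block both. We will arrange for a secret bit to remain recoverable from the current state *together with* the past responses, while the responses alone say almost nothing about it.

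### 3.1 Hiding a bit

We first check that such an arrangement preserves the error.

**Lemma 2** *Let $\varphi^+,\varphi^-$ have disjoint supports, and write $P^\pm$ for the corresponding laws. Suppose that some function of $(X_H,Y_{<H})$ equals $\pm1$ with $P^\pm$-probability at least $1-p$. Suppose also that the two laws of $Y_{<H}$ are within total variation distance $2p$, where $p\le1/100$. Then, for $\varphi=\varphi^+$ and $\psi=(\varphi^++\varphi^-)/2$, we have $\Delta_H>\Delta_0/2$.*

**Proof** Here $\Delta_0=\ln2$. We use the formula of Fact 1. Since $\ln(1+u)\le\sqrt u$, its first term is
$$\ln2-\sum P^+\ln(1+P^-/P^+)\ \ge\ \ln2-\sum\sqrt{P^+P^-}\ \ge\ \ln2-2\sqrt p .$$
The last step applies Cauchy–Schwarz to the set where the function equals $1$ and to its complement. The second term is at most the corresponding $\chi^2$-divergence, which is
$$\sum_{y_{<H}}\frac{(P^+-P^-)^2}{2(P^++P^-)}\le2p .$$
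Hence $\Delta_H\ge\ln2-0.22>\frac12\ln2$. ∎

A sensor sees only the current state and the past responses. It is easier to design an observer that remembers the whole trajectory, including the secret.

**Definition 3** Let $X_0\sim\pi$, and let the *secret* $S$ be the first coordinate of $X_0$. A *hiding scheme* with horizon $H$ and failure probability $p$ consists of responses $Y_0,\dots,Y_H$ in a set of size $m$, and decoders $d_0,\dots,d_H$, such that:

1. $Y_t$ is computed from $X_0,\dots,X_t$ and from private coins independent of the process;
2. $(Y_0,\dots,Y_H)$ is independent of $S$;
3. given either value of $S$, with probability at least $1-p$ we have $d_t(X_t,Y_{<t})=S$ for all $t\le H$. □

Fortunately, the extra memory can be removed. Let $\pi^\pm$ be $\pi$ conditioned on $S=\pm1$.

**Lemma 3** *Given a hiding scheme with $p\le1/100$, there is a sensor with $m$ responses for which $\varphi=\pi^+$ and $\psi=\pi$ satisfy $\Delta_H>\Delta_0/2$.*

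**Proof** Write $\Pr$ for probabilities in the scheme, and $\Pr^\pm$ for these probabilities given $S=\pm1$. Let $E_t$ be the event that $d_0,\dots,d_t$ are all correct. Define
$$O_t[y\mid x,y_{<t}]=\Pr[Y_t=y\mid X_t=x,\ Y_{<t}=y_{<t},\ E_t],$$
choosing arbitrarily when the condition has probability zero. The condition determines $S$. Hence the same formula holds with $\Pr^\pm$ whenever the condition has positive $\Pr^\pm$-probability. It follows that
$$\Pr{}^\pm[X_{t+1}=x',y_{\le t},E_{t+1}]\le\sum_x\Pr{}^\pm[X_t=x,y_{<t},E_t]\;O_t[y_t\mid x,y_{<t}]\;T[x,x'].$$
The laws $P^\pm$ generated by this sensor from $\pi^\pm$ satisfy the same recursion, with equality and without the events $E_t$. By induction,
$$P^\pm[X_H=x,y_{<H}]\ge\Pr{}^\pm[X_H=x,y_{<H},E_H].$$
The right side has total mass at least $1-p$. Therefore $d_H=\pm1$ with $P^\pm$-probability at least $1-p$, and the laws of $Y_{<H}$ under $P^\pm$ and $\Pr^\pm$ are within total variation distance $p$. The laws of $Y_{<H}$ under $\Pr^+$ and $\Pr^-$ coincide, so Lemma 2 applies. ∎

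### 3.2 The construction

Our observer has two tasks. The first is to renew the secret. At each step it inspects $M$ fresh blocks of variables, and names the block with the largest sum if $S=1$, or the smallest sum if $S=-1$. The name is uniformly distributed in both cases. However, a discounted total $L$ of the named blocks is pushed upward in one case and downward in the other.

The sign of $L$ is not yet a good enough record of the secret, because noise can move $L$ gradually across zero. The second task is to report this noise. We will define a *reference point* $U$ that follows the fluctuations of $L$ but is exactly independent of $S$. The secret is then the side of $U$ on which $L$ lies. Gradual movements shift both quantities together, and the secret is lost only if the noise makes a huge jump in a single step.

To separate the fluctuation of the named block from its bias, we need a fact about Gaussian maxima. Let $\Phi$ be the standard normal distribution function, let $\Psi_M(v)=\Phi^{-1}(\Phi(v)^M)$, and let $a_M$ be the zero of $\Psi_M$. Thus $a_M$ is the median of the maximum of $M$ independent standard normals. We have $a_1=0$, $a_M>0.54$ for $M\ge2$, and $a_M\sim\sqrt{2\ln M}$.

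**Lemma 4** *There is $c_M\in(0,1]$ such that $v\ge a_M+c_M\Psi_M(v)$ for all real $v$.*

**Proof** Ehrhard's inequality [2] states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski averages of convex sets. Applied to the sets $(-\infty,v]^M$, it shows that $\Psi_M$ is concave. Hence $\Psi_M(v)\le\Psi_M'(a_M)(v-a_M)$. Since $\Psi_M(v)/v\to1$ as $v\to\infty$, this slope is at least $1$. Let $c_M$ be its reciprocal. ∎

In the next lemma, $M_t$ is the number of blocks inspected at time $t$, $B_t$ is the number of values used to report the reference point, and $z_t$ is the largest jump that we plan for. The quantity $G_t$ bounds the gap between $L$ and $U$ from below, and $W_t$ bounds the error in the reported value of $U$.

**Lemma 5** *For $0\le t\le H$, let $M_t,B_t$ be positive integers with $M_tB_t\le m$, and let $0<z_t\le z$. Starting from $G_{-1}=W_{-1}=0$, define*
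$$G_t=\rho^2G_{t-1}+a_{M_t}-\tfrac1{10},\qquad W_t=(W_{t-1}+2z_t)/B_t .$$
*Suppose that, for some integer $t_0\ge0$,*
$$\rho\,(G_{t-1}-W_{t-1})>z_t+\tfrac1{20}\qquad\text{for }t_0<t\le H. \tag{1}$$
*Then there is a hiding scheme with horizon $H$, with $\ln N=O\big(z^2+\ln(m(H+1)/\gamma)\big)$, and with*
$$p\le\frac{\gamma t_0}2+2\sum_{t=0}^He^{-z_t^2/2}.$$

**Proof** Besides the variable that holds $S$, we reserve $M_t$ blocks for each time $t$. The blocks are disjoint and have $n$ variables each, with $n$ chosen below. Let $Z_{t,i}(x)$ be the sum of $x$ over the $i$th block of time $t$, divided by $\sqrt n$.

*Naming a block.* Let $I_t$ maximize $S\,Z_{t,i}(X_t)$ over $i$, with ties broken uniformly. Put
$$L_t(x)=\sum_{j=0}^t\rho^{t-j}Z_{j,I_j}(x),\qquad A_t=Z_{t,I_t}(X_t),\qquad \xi_t=L_{t-1}(X_t)-\rho L_{t-1}(X_{t-1}),$$
with $L_{-1}=0$ and $\xi_0=0$. Then
$$L_t(X_t)=\rho^2L_{t-1}(X_{t-1})+\rho\,\xi_t+A_t. \tag{2}$$
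Let $\mathcal F_{t-1}$ be generated by $S$, the private coins used before time $t$, and the values up to time $t-1$ of the blocks of times $0,\dots,t-1$.

Given $\mathcal F_{t-1}$, the noise $\xi_t$ is a sum of independent centered terms, each bounded by $2/\sqrt n$. Their total variance is $v_t^2=1-\rho^{2t}$, which lies in $[\gamma,1]$ for $t\ge1$. At time $t$, the blocks of time $t$ are uniform and independent of $(\mathcal F_{t-1},\xi_t)$. By symmetry among these blocks, $I_t$ is uniform and independent of the maximum value $SA_t$.

*Extracting the noise.* If a random variable $V$ has distribution function $F$ given $\mathcal F_{t-1}$, define its *normal score* as $\Phi^{-1}(u)$, where $u$ is drawn uniformly from $[F(V-),F(V)]$ with a private coin. Given $\mathcal F_{t-1}$, the score is exactly standard normal.

Let $g_t$ be the normal score of $\xi_t$, and let $h_t$ be $S$ times the normal score of $SA_t$. Given $\mathcal F_{t-1}$, the variables $g_t,h_t,I_t$ are independent, the first two are standard normal, and the third is uniform. They are also $\mathcal F_t$-measurable. Hence *the entire sequence $(g_t,h_t,I_t)_{t\le H}$ is independent of $S$.*

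By the Berry–Esseen theorem, the conditional distribution functions of $\xi_t/v_t$ (for $t\ge1$) and of $SA_t$ are uniformly within $\eta=O(m/\sqrt{n\gamma})$ of $\Phi$ and $\Phi^{M_t}$, respectively. Therefore
$$|\Phi(\xi_t/v_t)-\Phi(g_t)|\le\eta,\qquad |\Phi(\Psi_{M_t}(SA_t))-\Phi(Sh_t)|\le\eta .$$
Choose $n$ just large enough that $\eta\le\Phi(z+\frac1{20})-\Phi(z)$. This gives the stated bound on $N$.

Call time $t$ *calm* if $|g_t|,|h_t|\le z_t$. At a calm time, the two arguments of $\Phi$ in each of the inequalities above differ by at most $\frac1{20}$. Using Lemma 4 for the second pair, we obtain
$$|\xi_t-v_tg_t|\le\tfrac1{20},\qquad S\,(A_t-c_{M_t}h_t)\ge a_{M_t}-\tfrac1{20}. \tag{3}$$

*The responses.* Starting from $U_{-1}=\hat U_{-1}=0$, define the reference point by
$$U_t=\rho^2U_{t-1}+\rho v_tg_t+c_{M_t}h_t .$$
Cut the interval with center $\rho^2\hat U_{t-1}$ and radius $W_{t-1}+2z_t$ into $B_t$ equal cells. Let $J_t$ be the index of the cell whose midpoint is nearest to $U_t$, and let $\hat U_t$ be that midpoint. The response is $Y_t=(I_t,J_t)$. The responses are functions of the sequence $(g_t,h_t,I_t)$, so they are independent of $S$.

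*The decoders.* For $t\le t_0$, the decoder reads the first variable. The probability that any of these readings is wrong is at most $\gamma t_0/2$. For $t>t_0$, it returns the sign of $L_{t-1}(X_t)-\rho\hat U_{t-1}$, which depends only on $X_t$ and $Y_{<t}$.

If all times are calm, induction using (2) and (3) gives
$$|U_t-\hat U_t|\le W_t,\qquad S\,(L_t(X_t)-U_t)\ge G_t .$$
By (1), for $t>t_0$ we then have
$$S\,(L_{t-1}(X_t)-\rho\hat U_{t-1})\ge\rho\,(G_{t-1}-W_{t-1})-|\xi_t|>0 .$$
Finally, given either value of $S$, time $t$ fails to be calm with probability at most $2e^{-z_t^2/2}$. ∎

### 3.3 The lower bound

It remains to divide the responses between the two tasks. When $m$ is large, reporting the reference point uses a negligible part of the sensor's capacity. When $m$ is small, we alternate.

**Theorem 6** *In each of the following cases, there are $N\le m^{C/\gamma^2}$ and a sensor with $m$ responses for which the product priors $\varphi=\pi^+$ and $\psi=\pi$ satisfy $\Delta_H>\Delta_0/2$.*

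*(a) $\gamma\in(0,1)$ is fixed, $m\to\infty$, and $H=m^{\theta-o(1)}$.*

*(b) $\gamma\le\gamma_0$, $m\ge2$ is arbitrary, and $H=\lfloor m^{c/\gamma^2}\rfloor$.*

**Proof** By Lemma 3, it suffices to apply Lemma 5 with $p\le1/100$.

(a) Fix $\epsilon\in(0,1)$. Take $t_0=0$, $B_t=B=\lceil\ln m\rceil$ and $M_t=M=\lfloor m/B\rfloor$. Then
$$G_{t-1}=(a_M-\tfrac1{10})\,\frac{1-\rho^{2t}}\omega,\qquad a_M\sim\sqrt{2\ln m}.$$
Let $z_t=(1-\epsilon)\rho G_{t-1}$ for $t\ge1$, and let $z_0=z_1$. This sequence is nondecreasing, so $W_{t-1}\le2z_t/(B-1)$. Also $\rho G_{t-1}-z_t\ge\epsilon z_t$. Since $B$ and $z_1$ tend to infinity with $m$, condition (1) holds for all $t\ge1$ when $m$ is large.

The number of times with $\rho^{2t}>\epsilon$ does not depend on $m$, so their contribution to $p$ tends to zero. At all other times,
$$z_t^2/2\ge(1-\epsilon)^4(1-o(1))\,\theta\ln m .$$
Thus $p\to0$ for $H=\lfloor m^{(1-\epsilon)^5\theta}\rfloor$. Since $\epsilon$ was arbitrary, the claim follows.

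(b) Take $(M_t,B_t)=(m,1)$ for even $t$, and $(1,2)$ for odd $t$. Let $t_0=\lfloor1/(100\gamma)\rfloor$. We may assume $\rho^2\ge0.9$. Since $a_m>0.54$,
$$G_t\ge\rho^4G_{t-2}+a_m/2\quad(t\text{ odd}),\qquad G_t\ge\rho^2G_{t-1}\quad(t\text{ even}).$$
Summing the geometric series gives an absolute constant $c_*>0$ such that $G_t\ge10z$ for all $t\ge t_0$, where $z=c_*a_m/\gamma$.

Set $z_t=z$ for all $t$. By induction, $W_t\le4z$ for odd $t$ and $W_t\le6z$ for even $t$. Hence (1) holds when $\gamma$ is small. With $H+1=\lfloor e^{z^2/2}/400\rfloor$ we get $p\le\frac1{200}+\frac1{200}$. Since $a_m^2=\Theta(\ln m)$ for $m\ge2$, this horizon is at least $m^{c/\gamma^2}$.

In both cases $\max_tz_t^2$ and $\ln(H+1)$ are $O(\gamma^{-2}\ln m)$, which gives the bound on $N$. ∎

With the sensor switched off, Theorem 4 of [1] applies at every step to these same priors, and gives $\Delta_t\le(1-\gamma)^t\Delta_0$. The delay is therefore caused entirely by the evidence.

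## 4 Guaranteed contraction

We now show that the construction is optimal. Intuitively, a response adds about $b$ nats to the distance between a belief state and $\pi$, while a transition removes a fraction $\omega$ of that distance. Belief states should therefore settle within about $b/\omega$ nats of $\pi$. One transition moves any such belief state into any given half of the state space with probability at least roughly $\exp(-\frac{\rho^2}\omega\cdot\frac b\omega)=m^{-\theta}$, and this forces some forgetting.

There are two difficulties. The monitor's belief state is fed responses from a law other than its own, so a response can add much more than $b$ to its distance. Also, we must halve every error, including a tiny error carried by very unlikely states.

### 4.1 Belief states stay near uniform

For a density $h$ with respect to $\pi$, let $Th$ be its density after one transition, and let $\|h\|_q=(E_\pi h^q)^{1/q}$. We use the hypercontractive inequality of Bonami [3] and its reverse form, due to Borell [4]. Both are stated in [5].

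**Fact 7** *For $s>0$, $\|Th\|_{1+s}\le\|h\|_{1+\rho^2s}$. For $r>0$ with $q=1-\rho^2(1+r)>0$, $\|Th\|_{-r}\ge\|h\|_q$.*

We measure distance from $\pi$ by the Rényi divergence
$$R_s[\alpha]=\tfrac1s\ln E_\pi(\alpha/\pi)^{1+s},\qquad 0<s\le1 .$$
It is nondecreasing in $s$, and $D[\alpha\|\pi]\le R_s[\alpha]\le N\ln2$. The next lemma records two standard consequences of Fact 7. Part (b) is the entropy form of an inequality of Mossel et al. [6].

**Lemma 8** *For all distributions $\alpha,\beta$:*

*(a) $R_s[\alpha T]\le\lambda R_s[\alpha]$, where $1-\lambda=\omega/(1+\rho^2s)$;*

*(b) $D[\beta\|\alpha T]\le\big(\sqrt{D[\beta\|\pi]}+\rho\sqrt{D[\alpha\|\pi]}\big)^2/\omega$.*

**Proof** Let $h=\alpha/\pi$. For (a),
$$R_s[\alpha T]\le\tfrac{1+s}s\ln\|h\|_{1+\rho^2s}=\lambda R_{\rho^2s}[\alpha]\le\lambda R_s[\alpha].$$
For (b), take $r,q$ as in Fact 7. The variational formula for relative entropy gives
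$$E_\beta\ln(1/Th)\le D[\beta\|\pi]/r-\ln\|Th\|_{-r}.$$
By Fact 7 and Jensen's inequality,
$$\ln\|Th\|_{-r}\ge\tfrac1q\ln E_\alpha h^{q-1}\ge-\tfrac{1-q}qD[\alpha\|\pi].$$
Writing $u=1/(1+r)$, we obtain
$$D[\beta\|\alpha T]\le\frac{D[\beta\|\pi]}{1-u}+\frac{\rho^2D[\alpha\|\pi]}{u-\rho^2}.$$
Now take the infimum over $u\in(\rho^2,1)$. ∎

The first difficulty is resolved by observing that surprising responses use up error. Any large excess over $b$ can be charged to $\ell_t$.

**Lemma 9** *We have $R_s[\bar\psi_t]\le R_s[\psi_t]+b+\zeta_t$, where $\zeta_t\ge0$ and $E^\varphi\zeta_t\le\frac2s(\ell_t+\ln2)$. The same holds for $\bar\varphi_t$ and $\varphi_t$, with $0$ in place of $\ell_t$.*

**Proof** Fix the earlier responses. Let $P_y$ and $Q_y$ be the probabilities of $Y_t=y$ predicted from $\varphi_t$ and $\psi_t$. With $\bar\psi_t$ computed for the response $y$, put
$$w_y=Q_y^{1+s}\exp\big(sR_s[\bar\psi_t]-sR_s[\psi_t]\big).$$
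Since $Q_y\bar\psi_t[x]=\psi_t[x]\,O_t[y\mid x,y_{<t}]$ and $\sum_yO_t[y\mid x,y_{<t}]^{1+s}\le1$, we have $\sum_yw_y\le1$. By definition,
$$R_s[\bar\psi_t]-R_s[\psi_t]=b+\frac1s\ln\frac{w_y}{Q_y}+\ln\frac{1/m}{Q_y}.$$
So we may take $\zeta_t=\frac1s\ln(1+w_y/Q_y)+\ln(1+1/(mQ_y))$. For any nonnegative weights $w'_y$ with sum at most $1$, Jensen's inequality gives
$$\sum_yP_y\ln\frac{Q_y+w'_y}{Q_y}=D[P\|Q]+\sum_yP_y\ln\frac{Q_y+w'_y}{P_y}\le D[P\|Q]+\ln2 .$$
Apply this to both terms and average over the earlier responses. The last claim is the case $\psi=\varphi$. ∎

**Lemma 10** *Let $K=((1+s)b+129/s)/\omega$. For all but at most $33\omega^{-2}\ln(2Nm)$ times $t$,*
$$P^\varphi\big[R_s[\bar\varphi_t]\le K\ \text{and}\ R_s[\bar\psi_t]\le K\big]\ge7/8 .$$

**Proof** We first show that the error soon drops to a level independent of $N$. Let $r_t=E^\varphi(R_1[\bar\varphi_t]+R_1[\bar\psi_t])$. For $t\ge1$, Lemmas 8(a) and 9, Fact 1, and $b\ge\ln2$ give
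$$r_t\le(1-\omega/2)\,r_{t-1}+6b+2(\Delta_t-\Delta_{t+1}).$$
Lemma 8(b), with $\beta=\varphi_t$ and $\alpha=\bar\psi_{t-1}$, gives $\Delta_t\le2r_{t-1}/\omega$. Hence $F_t=r_{t-1}+2\Delta_t$ satisfies $F_t\le5r_{t-1}/\omega$, and
$$F_{t+1}\le F_t-\tfrac\omega2r_{t-1}+6b\le(1-\omega^2/10)F_t+6b .$$
Since $F_1\le7N/\omega$, at time $t_1=1+\lceil10\omega^{-2}\ln(2N)\rceil$ we have
$$\Delta_{t_1}\le F_{t_1}/2\le33b/\omega^2 .$$

Now use the given $s$. Iterating Lemmas 8(a) and 9, we get for $t\ge2t_1$
$$R_s[\bar\psi_t]\le\lambda^{t_1}N\ln2+\frac b{1-\lambda}+\sum_{j=t_1}^t\lambda^{t-j}\zeta_j .$$
The first term is at most $1$, and $1/(1-\lambda)\le(1+s)/\omega\le2/\omega$.

The numbers $e_t=(1-\lambda)\sum_{j=t_1}^t\lambda^{t-j}\ell_j$ sum to at most $\Delta_{t_1}$, by Fact 1. So at most $33b/\omega^2$ of them exceed $1$. When $e_t\le1$, the sum involving $\zeta_j$ has expectation at most $8/(s\omega)$, and exceeds $128/(s\omega)$ with probability at most $1/16$. Thus $R_s[\bar\psi_t]>K$ with probability at most $1/16$. The same argument applies to $\bar\varphi_t$.

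We have excluded at most $2t_1+33b/\omega^2\le33\omega^{-2}\ln(2Nm)$ times. ∎

### 4.2 The upper bound

For the second difficulty, we work with variances, which are insensitive to the scale of the error. The next lemma says that a transition destroys part of the variance of a function, provided that this variance is carried by a distribution near $\pi$. Put
$$\kappa=\exp\Big(-\big(\sqrt{\ln2}+\rho\sqrt{K+9/s}\big)^2/\omega\Big).$$

**Lemma 11** *Let $\mu,\nu$ be distributions with $R_s[\mu],R_s[\nu]\le K$. Let $f$ have variance $v$ under $\mu$, and suppose that $f^2\mu\le4v\,\nu$ pointwise. If $X\sim\mu$ and $X'$ is its successor under $T$, then*
$$E\,\mathrm{Var}[f(X)\mid X']\ge\kappa v/2 .$$

**Proof** Assume $v>0$. Let $g(x')=E[f(X)\mid X'=x']$, let $a$ be a median of $g$ under $\pi$, and let $w=E_\mu(f-a)^2\ge v$. Changing signs if necessary, we may assume that the measure $(f-a)_+^2\mu$ has mass at least $w/2$. Let $\alpha$ be its normalization. Let $B=\{g\le a\}$, so that $\pi[B]\ge1/2$. Then
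$$E(f(X)-g(X'))^2\ge E\big[(f(X)-a)_+^2\,\mathbf 1_B(X')\big]\ge\tfrac w2\,(\alpha T)[B].$$

We have $a^2\le2w+2E_\mu f^2\le10w$. Hence
$$\alpha\le\tfrac2w(2f^2+2a^2)\mu\le16\nu+40\mu .$$
By the triangle inequality for $\|\cdot\|_{1+s}$,
$$D[\alpha\|\pi]\le R_s[\alpha]\le K+\tfrac{1+s}s\ln56\le K+9/s .$$
Let $\beta$ be $\pi$ conditioned on $B$. Then $-\ln(\alpha T)[B]\le D[\beta\|\alpha T]$, and Lemma 8(b) gives $(\alpha T)[B]\ge\kappa$. ∎

**Theorem 12** *For all $N\ge1$, $m\ge2$ and $\gamma\in(0,1)$,*
$$\tau(N,m,\gamma)\le\frac{33\ln(2Nm)}{\omega^2}+9\exp\left(\frac{(\rho\sqrt{\ln m}+13)^2}{\omega^2}\right).$$

**Proof** Take $s=\min(1,12/\sqrt b)$. Then
$$K+9/s\le\frac{(1+s)b+138/s}\omega\le\frac{(\sqrt b+12)^2}\omega,$$
so $\ln(1/\kappa)\le(\rho\sqrt b+13)^2/\omega^2$. It therefore suffices to show that errors halve by time $t^*=\lceil33\omega^{-2}\ln(2Nm)+8/\kappa\rceil$.

*Variances.* For a prior $\psi$ and a function $f$, define
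$$f_t(x)=E^\psi[f(X_0)\mid X_t=x,Y_{<t}],\qquad V_t=E^\psi\,\mathrm{Var}_{\psi_t}f_t,\qquad \bar V_t=E^\psi\,\mathrm{Var}_{\bar\psi_t}f_t .$$
Given $(X_t,Y_{<t})$, the pair $(Y_t,X_{t+1})$ is independent of $X_0$. So the law of total variance gives $V_t\ge\bar V_t$ and
$$\bar V_t-V_{t+1}=E^\psi\,\mathrm{Var}[f_t(X_t)\mid X_{t+1},Y_{\le t}]. \tag{4}$$
We claim that $V_{t^*}\le V_0/2$. We may assume that $f$ has mean $0$ and variance $V_0=1$ under $\psi$. Then $\varphi=f^2\psi$ is a distribution, and we apply Lemma 10 to the pair $\varphi,\psi$.

Fix a time $t$ not excluded by that lemma, and suppose that $\bar V_t>1/2$. For a history $y=y_{\le t}$, let $P_y$ and $Q_y$ be its probabilities under $P^\varphi$ and $P^\psi$, and let $v_y=\mathrm{Var}_{\bar\psi_t}f_t$. Jensen's inequality gives the pointwise bound
$$Q_y\,f_t^2\,\bar\psi_t\le P_y\,\bar\varphi_t. \tag{5}$$
In particular, $Q_yv_y\le P_y$.

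Consider the sum $\bar V_t=\sum_yQ_yv_y$. Histories for which either Rényi divergence exceeds $K$ contribute at most $1/8$. Histories with $Q_yv_y\le P_y/4$ contribute at most $1/4$. The remaining histories therefore contribute at least $1/8$. For each of them, (5) gives $f_t^2\bar\psi_t\le4v_y\bar\varphi_t$, so Lemma 11 applies. By (4),
$$V_t-V_{t+1}\ge\kappa/16 .$$
At least $8/\kappa$ times before $t^*$ are not excluded. If $V_{t^*}$ exceeded $1/2$, each of them would have $\bar V_t>1/2$, and the total decrease would be at least $1/2$. This contradiction proves the claim.

*Relative entropy.* Now let $\varphi,\psi$ be any pair of priors. For $0\le u<1$, put $\psi^u=(1-u)\psi+u\varphi$ and $f^u=(\varphi-\psi)/\psi^u$. Let $Z$ be either $(X_t,Y_{<t})$ or $Y_{<t}$. The function $u\mapsto D[P^{\psi^u}(Z)\|P^\psi(Z)]$ and its first derivative vanish at $0$. Its second derivative is
$$\sum_z\frac{(P^\varphi[z]-P^\psi[z])^2}{P^{\psi^u}[z]}=E^{\psi^u}\Big[\big(E^{\psi^u}[f^u(X_0)\mid Z]\big)^2\Big].$$
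Taylor's formula and Fact 1 give
$$\Delta_t=\int_0^1(1-u)\,V_t(\psi^u,f^u)\,du ,$$
where $V_t(\psi^u,f^u)$ is the quantity $V_t$ for this prior and function. Applying the claim for each $u$ yields $\Delta_{t^*}\le\Delta_0/2$. ∎

Theorems 6 and 12, with monotonicity in $N$, determine the half-life over a very wide range of process sizes.

**Corollary 13** *(a) For fixed $\gamma\in(0,1)$, as $m\to\infty$ with $m^{C/\gamma^2}\le N\le\exp(m^\theta)$,*
$$\tau(N,m,\gamma)=m^{\theta+o(1)} .$$
*(b) For $\gamma\le\gamma_0$, $m\ge2$ and $m^{C/\gamma^2}\le N\le\exp(m^{C/\gamma^2})$,*
$$\tau(N,m,\gamma)=m^{\Theta(1/\gamma^2)} .$$

## 5 Fixed observation models

The sensor of Section 3 relies on the past responses to know where the secret is kept. One might hope that the delay disappears in an ordinary hidden Markov model, where the sensor is fixed. It does not, although the exponent we obtain is smaller. We use the priors of the example in Section 4 of [1], with a sensor that cannot distinguish a state from its negation.

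**Theorem 14** *Let $\gamma\le\gamma_0$ and $m\ge\gamma^{-2}$. There are $N=O(\gamma^{-1}\ln m)$ and a fixed sensor with $m$ responses such that the following holds. If $\varphi$ is the point mass at $\mathbf 1=(1,\dots,1)$ and $\psi$ is uniform on $\{\mathbf 1,-\mathbf 1\}$, then $\Delta_H>\Delta_0/2$ for $H=\lfloor m^{c/\gamma}\rfloor$.*

**Proof** Let $k=\lfloor\frac18\ln m\rfloor$ and $n=\lfloor1/(1600\gamma)\rfloor$. For small $\gamma_0$, both are at least $600$. Arrange $N=kn$ variables in $k$ rows of length $n$. A *probe* consists of one variable from each row.

The sensor picks a probe uniformly from a list of $\lceil Ne^{2k}\rceil$ probes, chosen below. It reports its choice and the $k$ probed values, up to a common sign. This requires at most $Ne^{2k}2^k\le ne^{4k}\le m$ responses.

A decoder maintains an estimate $\hat x$, initially $\mathbf 1$. On each response, it overwrites the probed entries of $\hat x$ with the nearer of the two reported patterns, breaking ties by a fixed rule. Suppose that $X_0=\mathbf 1$, and let $\Lambda_t$ be the set where $\hat x$ and $X_t$ differ just before response $t$.

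If the probe meets the current error set $\Lambda$ in $j$ places, the update changes $|\Lambda|$ by $-j$ when $j<k/2$, and by at most $k/2$ otherwise. Define $\chi=e^{-j}$ in the first case and $\chi=e^{k/2}$ in the second.

Suppose that $N/200\le|\Lambda|\le N/100$. For a probe chosen uniformly among all probes, $j$ is a sum of independent indicators with mean between $k/200$ and $k/100$. The standard Chernoff estimates give
$$E\chi\le e^{-k/400}+e^{k/2}(e/50)^{k/2}\le2e^{-k/400}.$$
Choose the probes in the list independently and uniformly. By Hoeffding's inequality, the average of $\chi$ over the list exceeds $3e^{-k/400}$ with probability at most $e^{-2N}$. We can therefore fix a list for which this happens for none of the at most $2^N$ sets $\Lambda$.

The flips in one transition multiply the expectation of $e^{|\Lambda|}$ by at most $e^{\gamma N}\le e^{k/1600}$. Moreover, $3e^{-k/400}e^{k/1600}\le1$. So $e^{|\Lambda_t|}$ does not increase in conditional expectation while $N/200\le|\Lambda_t|\le N/100$. When $|\Lambda_t|<N/200$, its next conditional expectation is at most $e^{N/200+k}$.

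Stop the process when $|\Lambda_t|$ first exceeds $N/100$. The stopped value of $e^{|\Lambda_t|}$ at time $H$ has expectation at most $(H+1)e^{N/200+k}$. By Markov's inequality, the probability of stopping by time $H$ is at most $(H+1)e^{-N/400}$. For a suitable $c$, this is at most $1/100$.

Thus $\langle\hat x,X_H\rangle>0$ with probability at least $0.99$. Negating the entire trajectory leaves the responses and $\hat x$ unchanged. Hence, starting from $-\mathbf 1$, the responses have the same law, and $\langle\hat x,X_H\rangle<0$ with probability at least $0.99$. Lemma 2 completes the proof. ∎

## 6 Conclusion and extensions

We have determined how far the contraction theorem for independent subprocesses extends to exact monitoring of independently flipping bits. The dependence on the number of variables can be reduced to an additive logarithm, for all priors and all sensors with a given number of responses. The rate $\gamma$, however, cannot be retained. For adaptive sensors and $N$ in the range of Corollary 13(a), the half-life is $m^{\theta+o(1)}$. This does not conflict with the error bound of [1], whose algorithm restores a factored belief state at every step and pays for doing so in its approximation error.

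The closest earlier example is that of Rebeschini and van Handel [7], which builds on an example of Blackwell. They show that evidence can preserve a hidden sign forever in a rapidly mixing process, using infinitely many observations per step. The sign symmetry in Section 5 is theirs, and its decoder resembles repeated syndrome measurement of a repetition code, as in [8]. We know of no earlier determination of the delay achievable with a bounded number of responses.

General quantitative bounds on filter stability [9, 10] use mixing coefficients of the whole process, which here are exponentially small in $N$. Tong and van Handel [11] prove qualitative stability for infinite-dimensional processes with nondegenerate observations. The dimension-free estimates of [12, 13] require local observations and strong mixing conditions. Even-Dar, Kakade and Mansour [14] show that evidence helps when it is sufficiently informative about the state. Theorem 12 assumes nothing about the sensor beyond its number of responses.

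Several of our ingredients come from other settings. Naming the largest of many samples is used for distributed estimation by Hadar and Shayevitz [15]. Tracking a scalar with a moving quantizer is standard in control over limited channels [16]. Weighing the entropy produced by noise against the supply of fresh bits goes back to work on noisy reversible computation [17]. Baumann et al. [18] obtain memory times exponential in the number of refreshed qubits, with a device that, unlike our sensor, acts on the state. The integral that passes from variances to relative entropy appears in [19].

The upper bound is not specific to binary variables. Its proof uses only Fact 7 and the bound $R_s\le\ln(1/\min\pi)$, where $\pi$ is the stationary distribution. Any process satisfying Fact 7 with some $\rho<1$ therefore obeys Theorem 12, with $\log_2(1/\min\pi)$ in place of $N$.

The main question we leave open is the exponent for fixed sensors. For small $\gamma$, Theorems 12 and 14 place it between $c/\gamma$ and $\theta\approx1/(4\gamma^2)$. It would also be useful to know whether the delay in Theorem 6 can be achieved with a number of variables polynomial in $1/\gamma$ and $\ln m$.
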